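\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\karma}{\texttt{CARMA}}
\newcommand{\nom}{\texttt{NOM}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sfast}{s^{\textup{fast}}}
\newcommand{\sslow}{s^{\textup{slow}}}
\newcommand{\Nslow}{N^{\textup{slow}}}
\newcommand{\tstart}{t^{\textup{start}}}
\newcommand{\tend}{t^{\textup{end}}}
\newcommand{\tfree}{t^{\textup{free}}}
\newcommand{\cfree}{c^{\textup{free}}}
\newcommand{\cn}{\bar c^{\,\textup{n}}}
\newcommand{\pbar}{\bar p}
\newcommand{\ubar}{\bar u}
\newcommand{\kbar}{\bar k}

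\title{A short proof of strong Pareto improvement in CARMA\\ with a common desired arrival time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main fairness guarantee of \karma, the scheme of Elokda et al.\ in which commuters bid non-tradable credits, called karma, for the fast lane of a bottleneck. The guarantee says that, at every Stationary Nash Equilibrium (SNE), every commuter type has a strictly lower long-term average travel cost than without intervention. We prove it under the original hypotheses: a positive karma supply, a common desired arrival time, a time grid containing both ends of the uncontrolled rush hour, and a small auction smoothing parameter, for which we give an explicit threshold. The proof compares the equilibrium with a single deviation, which is to bid zero until a sure win is affordable. It uses neither value iteration nor monotonicity of the value function, and it applies unchanged when karma is redistributed with positive time-dependent weights. For uniform redistribution and types that differ only in income, we also show that normalized costs differ by $O(1-\delta)$ at every SNE, where $\delta$ is the discount factor.
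\end{abstract}

\section{Introduction}
\label{sec:intro}

Rush hour queues waste time that a better schedule of departures would save. Tolls can produce such a schedule~\cite{vickrey,arnott}, but they hand the best trips to those most able to pay. A policy is easier to defend if it involves no money and can be shown to benefit every group of travelers.

The \karma\ scheme of Elokda, Cenedese, Zhang, Censi, Lygeros, Frazzoli and D\"orfler~\cite{carma} is a policy of this kind. Places on a fast lane are auctioned daily for karma, and the proceeds are returned to the population. Its central guarantee is a \emph{strong Pareto improvement}~\cite[Proposition~4]{carma}.\footnote{Statement numbers refer to the arXiv version of~\cite{carma}.} If commuters share a desired arrival time, the time grid contains both ends of the uncontrolled rush hour, and the auction is only slightly smoothed, then every type strictly gains at every equilibrium. This holds however its Value of Time (VOT) varies from day to day. The original proof analyzes the equilibrium queue and value function, using three lemmas and two inductions along value iteration.

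In this study, we ask instead what one commuter can secure for herself. She can always travel at no more than the uncontrolled cost without spending karma, and a large enough bid buys her a trip with no delay. Stationarity turns the comparison with this behavior into a bound on the long-term average cost.

Our contributions are the following.
\begin{itemize}
\item We prove the strong Pareto improvement from the definitions, under the hypotheses above, by means of one deviation (Proposition~\ref{prop:pareto}).
\item The same proof covers redistribution with any positive weights on the departure times. This includes the variant \karma+, for which the guarantee was left open in~\cite{carma}.
\item As a complement, we treat types that differ only in income. Under uniform redistribution, we replace the limiting equity statement~\cite[Proposition~3]{carma} by an explicit bound (Proposition~\ref{prop:equity}).
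\end{itemize}
Both results are statements about all equilibria. The existence results~\cite[Propositions~1 and~2]{carma} are neither used nor reproved.

Section~\ref{sec:review} discusses earlier work and Section~\ref{sec:model} sets out the model. The results are stated in Section~\ref{sec:fairness}, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related work}
\label{sec:review}

The bottleneck model goes back to~\cite{vickrey} and was developed in~\cite{arnott}. Pareto improvements by monetary means have been obtained by exempting some commuters from the toll~\cite{daganzo} and by pricing only some of the lanes~\cite{hall}. Karma games were proposed in~\cite{censi} and given an equilibrium theory in~\cite{economy}. Later work studies how to learn to bid~\cite{berriaud} and relates karma equilibria to long-run Nash welfare~\cite{vision}.

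The closest work is the original proof~\cite[Appendices~C.4--C.5]{carma}, and we know of no other proof of the guarantee. It shows that the value function is monotone in karma (Lemma~7 there), that payments are positive (Lemma~8), and that the equilibrium queue is empty at the start of the rush hour, which bounds the expected cost in every state (Lemma~9). A further argument on the value function then excludes equality. We keep three of its ideas: counting the capacity of the rush hour, accumulating karma to outbid the others, and bidding one unit when nobody pays. Here the count makes no use of equilibrium, and the other two ideas become the two cases of one inequality. The rest of the analysis, including the state-by-state bound, is not needed.

Our other tools are also known. Bounding equilibrium payoffs by those of a simple affordable strategy is a standard method for artificial currencies~\cite{gorokh,lin,csoka}, as is the observation that limited total spending limits prices. Lemma~\ref{lem:deviation} combines the usual verification argument for discounted problems~\cite{puterman} with an averaging identity familiar from reinforcement learning~\cite{singh}, \cite[Section~10.4]{sutton}. We include its proof.

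\section{CARMA: the bottleneck model with karma}
\label{sec:model}

This section restates the model of~\cite{carma}, with costs in place of negative rewards. Square brackets enclose discrete arguments, $\Nat=\{0,1,\dots\}$, and $x_+=\max\{x,0\}$.

\subsection{Commuters and the benchmark}

A continuum of $N$ commuters crosses a bottleneck every day. Its capacity $s=\sfast+\sslow$ is split between two lanes of positive capacity. Departure times lie on a finite grid $\T$ of step $\Delta$. There are finitely many types $\tau\in\Gamma$, with population shares $g_\tau>0$. The VOT $u$ of a type $\tau$ commuter follows an exogenous irreducible Markov chain on a finite set $\U_\tau\subset(0,\infty)$, with stationary law $\Prob_\tau$ and stationary mean $\ubar_\tau$.

\begin{assumption}[Common desired arrival time]
\label{as:common}
Every commuter wishes to arrive at the same time $t^*\in\T$.
\end{assumption}

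Queuing, earliness and lateness are penalized at rates $\alpha$, $\beta$ and $\gamma$, where $0<\beta<\alpha<\gamma$. Per unit of VOT, departing at $t$ and queuing for a time $w$ costs
\[
\ell(t,w)=\alpha w+h(t+w),\qquad h(t)=\beta\,(t^*-t)_++\gamma\,(t-t^*)_+ .
\]
Without intervention (\nom), the equilibrium cost per unit of VOT and the ends of the rush hour are~\cite{arnott}
\[
c^*=\frac{\beta\gamma}{\beta+\gamma}\,\frac Ns,\qquad \tstart=t^*-\frac{c^*}{\beta},\qquad \tend=t^*+\frac{c^*}{\gamma}.
\]
In particular,
\begin{equation}
\label{eq:window}
\tend-\tstart=N/s,\qquad h(t)\le c^*\quad\text{for } t\in[\tstart,\tend].
\end{equation}

\subsection{Immediate cost function}

A commuter with VOT $u$ and karma $k\in\Nat$ chooses a departure time $t\in\T$ and a bid $b\in\{0,\dots,k\}$. A \emph{policy} assigns to each state $[u,k]$ a distribution over these actions. A \emph{social state} $(d,\pi)$ consists of the population shares $d_\tau[u,k]$, which sum to $g_\tau$ for each type, and a policy $\pi_\tau$ for each type. The karma supply $\kbar=\sum_{\tau,u,k}d_\tau[u,k]\,k$ is positive and finite. We suppress the dependence on $(d,\pi)$ in what follows.

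Let $\nu[t,b]=\sum_{\tau,u,k}d_\tau[u,k]\,\pi_\tau[t,b\mid u,k]$ be the share taking action $[t,b]$. In each interval, the fast lane has room for a share $\mu=\sfast\Delta/N$ and serves higher bids first. Action $[t,b]$ is admitted with probability
\begin{equation}
\label{eq:psi}
\psi[t,b]=\min\left\{1,\ \frac{\bigl(\mu-\sum_{b'>b}\nu[t,b']\bigr)_+}{\nu[t,b]+\epsilon}\right\}.
\end{equation}
For $\epsilon>0$ this is the smoothed auction of~\cite{carma}. For $\epsilon=0$ it is the exact auction, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

The other $\Nslow[t]=N\sum_b\nu[t,b](1-\psi[t,b])$ commuters departing at $t$ join the slow lane. Its queue is empty before the first interval and obeys\footnote{The capacity $\sfast\Delta$ per interval and the recursion~\eqref{eq:queue} are as in the proof of~\cite[Lemma~9]{carma}.}
\begin{equation}
\label{eq:queue}
q[t]=\bigl(q[t-\Delta]+\Nslow[t]-\sslow\Delta\bigr)_+ .
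\end{equation}
The expected cost of action $[t,b]$ is then $u\,c[t,b]$, where
\begin{equation}
\label{eq:cost}
c[t,b]=\psi[t,b]\,h(t)+(1-\psi[t,b])\,\ell\bigl(t,q[t]/\sslow\bigr).
\end{equation}
These costs are non-negative and bounded.

\subsection{Karma transitions}

Admitted commuters pay their bids and the others pay nothing. Given weights $m[t]>0$, the average payment and the mean refund to those departing at $t$ are
\[
\pbar=\sum_{t,b}\nu[t,b]\,\psi[t,b]\,b\le\kbar,\qquad
r[t]=\frac{m[t]\,\pbar}{\sum_{t',b}m[t']\,\nu[t',b]}.
\]
The actual refund $\xi$ is an independent random rounding of $r[t]$ to $\lfloor r[t]\rfloor$ or $\lceil r[t]\rceil$, with mean $r[t]$. The next balance is $k^+=k-b+\xi$ after admission and $k^+=k+\xi$ otherwise. Constant weights give the \emph{uniform redistribution} $r[t]=\pbar$ of \karma. The piecewise linear weights of~\cite[Section~6]{carma} give \karma+.

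\subsection{Equilibrium}

Fix a discount factor $\delta\in(0,1)$.\footnote{The notation of~\cite{carma} also admits $\delta=1$, although its contraction arguments need $\delta<1$. Nothing is lost. States of positive stationary mass are recurrent, so an undiscounted total cost is finite only if the long-term average cost is zero, and then Proposition~\ref{prop:pareto} is trivial.} With the social state held fixed, let
\[
J_\tau[u,k]=\E\Bigl[\,\sum_{n\ge0}\delta^n u_n\,c[t_n,b_n]\Bigm| u_0=u,\ k_0=k\Bigr]
\]
be the discounted cost of following $\pi_\tau$, where $n$ counts days. This function is bounded.

\begin{definition}[SNE]
A social state is an SNE if, for each type, $d_\tau$ is invariant under the state transitions induced by $\pi_\tau$, and $\pi_\tau$ is a best response in every state:
\begin{equation}
\label{eq:bellman}
J_\tau[u,k]=\min_{t\in\T,\ b\le k}\Bigl\{u\,c[t,b]+\delta\,\E\bigl[J_\tau[u^+,k^+]\bigm| u,k,t,b\bigr]\Bigr\}.
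\end{equation}
\end{definition}

\section{Fairness properties of CARMA}
\label{sec:fairness}

The comparison with \nom\ uses two more assumptions.

\begin{assumption}[Time grid]
\label{as:grid}
Both $\tstart$ and $\tend$ belong to $\T$. Hence the rush hour contains $M+1$ grid points, where $M=N/(s\Delta)$.
\end{assumption}

\begin{assumption}[Small smoothing]
\label{as:eps}
The smoothing parameter satisfies $0\le\epsilon<\min\bigl\{\mu,\frac1{M(M+1)}\bigr\}$.
\end{assumption}

Assumptions~\ref{as:common} and~\ref{as:grid} are Assumptions~2 and~3 of~\cite{carma}. Assumption~\ref{as:eps} quantifies the requirement that $\epsilon$ be sufficiently small, which is imposed there in a footnote to the proof of Lemma~9. For the default parameters of~\cite{carma} it reads $\epsilon<1/110$, and the value used there is $10^{-4}$.

\subsection{Fairness measure}

Write $\E_\tau$ for expectation when a commuter's initial state is drawn from $d_\tau/g_\tau$. At an SNE, the VOT marginal of this law is invariant and therefore equals $\Prob_\tau$. The \emph{normalized long-term average travel cost} of type $\tau$ is
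\[
\cn_\tau=\frac1{g_\tau\ubar_\tau}\sum_{u,k}d_\tau[u,k]\sum_{t,b}\pi_\tau[t,b\mid u,k]\;u\,c[t,b].
\]
The corresponding quantity under \nom\ is $c^*$ for every type.

\subsection{Strong Pareto improvement over the benchmark}

The main result is the following. Its case of constant weights is~\cite[Proposition~4]{carma}.

\begin{proposition}[Strong Pareto improvement]
\label{prop:pareto}
Let Assumptions~\ref{as:common}--\ref{as:eps} hold. For any VOT processes, any $\delta\in(0,1)$, any karma supply $\kbar>0$ and any weights $m[t]>0$, every SNE satisfies
\[
\cn_\tau<c^*\qquad\text{for all }\tau\in\Gamma.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:pareto}, which uses the two lemmas of Appendix~\ref{sec:lemmas}.
\end{proof}

The idea is that there are too few commuters to fill both lanes at all $M+1$ times of the rush hour, so some zero bid costs at most $c^*$. A commuter can use that bid while her refunds accumulate, and occasionally buy a trip of cost zero. The equilibrium policy does at least as well.

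\subsection{Equity across income levels}

Types are \emph{income-heterogeneous} if there is one VOT chain such that the chain of each type $\tau$ is obtained by multiplying its values by some $\lambda_\tau>0$. Let $u_{\max}$ and $\ubar$ be the largest value and the stationary mean of this common chain.

\begin{proposition}[Equity bound]
\label{prop:equity}
Let Assumption~\ref{as:common} hold, with uniform redistribution and income-heterogeneous types. Then every SNE satisfies
\[
\bigl|\cn_\tau-\cn_{\tau'}\bigr|\le(1-\delta)\,C\,\frac{u_{\max}}{\ubar}\,\frac{\kbar}{\min\{g_\tau,g_{\tau'}\}}\qquad\text{for all }\tau,\tau'\in\Gamma,
\]
where $C=\max_{t\in\T}\ell(t,N/\sslow)$. If Assumptions~\ref{as:grid} and~\ref{as:eps} also hold, one may take $C=c^*$.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:equity}.
\end{proof}

Letting $\delta\to1$ recovers~\cite[Proposition~3]{carma}, uniformly over the choice of equilibria. The reason for the bound is that one extra unit of karma is worth at most one trip.

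\section{Conclusions}
\label{sec:conclusion}

Under Assumptions~\ref{as:common}--\ref{as:eps}, the strong Pareto improvement of \karma\ follows from a capacity count and one deviation. The redistribution rule matters only in that a zero bidder has a chance of a refund whenever payments are positive, which is why the guarantee extends to \karma+. We have not treated other payment rules or heterogeneous desired arrival times. In the latter case the benchmark cost depends on the type, and a count over the whole rush hour no longer gives the required bound.

\appendix
\section{Proofs}
\label{sec:proofs}

Throughout, we fix an SNE and let
\[
\cfree=\min_{t\in\T}c[t,0]\ge0
\]
be the lowest cost of a zero bid, attained at a time $\tfree$.

\subsection{Supporting lemmas}
\label{sec:lemmas}

The first lemma says that a bid risks rejection only if bids at least as high nearly fill the fast lane. For the exact auction this is the allocation rule itself.

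\begin{lemma}
\label{lem:full}
If $\epsilon<\mu$ and $\psi[t,b]<1$, then $\sum_{b'\ge b}\nu[t,b']\,\psi[t,b']\ge\mu-\epsilon$.
\end{lemma}

\begin{proof}
The tails of $\nu[t,\cdot]$ tend to zero and $\epsilon<\mu$, so $\psi[t,j]=1$ for all large $j$. Take the largest $j\ge b$ with $\psi[t,j]<1$. The sum is at least $\sum_{b'>j}\nu[t,b']+\nu[t,j]\,\psi[t,j]$, which by~\eqref{eq:psi} is at least $\mu-\epsilon\,\psi[t,j]\ge\mu-\epsilon$.
\end{proof}

\begin{lemma}
\label{lem:deviation}
From any initial state, no policy has a smaller discounted cost than $J_\tau$. Moreover,
\begin{equation}
\label{eq:average}
\ubar_\tau\,\cn_\tau=(1-\delta)\,\E_\tau J_\tau[u_0,k_0].
\end{equation}
\end{lemma}

\begin{proof}
Applying~\eqref{eq:bellman} along the first $L$ days of any policy gives
\[
J_\tau[u_0,k_0]\le\E\Bigl[\,\sum_{n<L}\delta^nu_n\,c[t_n,b_n]+\delta^LJ_\tau[u_L,k_L]\Bigm| u_0,k_0\Bigr].
\]
Since $J_\tau$ is bounded, the first claim follows as $L\to\infty$. Under $\pi_\tau$, the law $d_\tau/g_\tau$ is invariant, so the expected cost is $\ubar_\tau\cn_\tau$ on every day. Summing with weights $\delta^n$ gives~\eqref{eq:average}.
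\end{proof}

\subsection{Proof of Proposition~\ref{prop:pareto}}
\label{proof:pareto}

\emph{Step 1: $\cfree\le c^*$.}
Suppose that $q[t]>0$ and $\psi[t,0]<1$ at all $M+1$ grid points of the rush hour. In each of these intervals, the slow lane discharges $\sslow\Delta$ commuters by~\eqref{eq:queue}, and the fast lane at least $\sfast\Delta-\epsilon N$ by Lemma~\ref{lem:full}. By Assumption~\ref{as:eps}, the number discharged is then at least
\[
(M+1)(s\Delta-\epsilon N)=N\Bigl(1+\frac1M-(M+1)\,\epsilon\Bigr)>N,
\]
which is impossible. So some $t$ in the rush hour has $q[t]=0$ or $\psi[t,0]=1$. In both cases $c[t,0]=h(t)\le c^*$, by~\eqref{eq:cost} and~\eqref{eq:window}.

\medskip\noindent
\emph{Step 2: the deviation.}
If $\psi[t,b]<1$, then Lemma~\ref{lem:full} gives $\pbar\ge b\,(\mu-\epsilon)$. Hence every bid of at least
\[
B=\lfloor\pbar/(\mu-\epsilon)\rfloor+1
\]
is admitted with certainty, and $c[t^*,B]=0$. Consider a commuter of type $\tau$ who starts from the law $d_\tau/g_\tau$ and uses the policy
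\[
\text{play }[t^*,B]\text{ if }k\ge B,\qquad\text{play }[\tfree,0]\text{ otherwise.}
\]
Her cost on day $n$ is $u_n\,\cfree\,\mathbf 1\{k_n<B\}$. Also $\E_\tau u_n=\ubar_\tau$, because her VOT is exogenous and starts from its stationary law. Lemma~\ref{lem:deviation} therefore yields
\begin{equation}
\label{eq:key}
\cn_\tau\le(1-\theta_\tau)\,\cfree,\qquad
\theta_\tau=\frac{1-\delta}{\ubar_\tau}\sum_{n\ge0}\delta^n\,\E_\tau\bigl[u_n\mathbf 1\{k_n\ge B\}\bigr]\in[0,1].
\end{equation}
Note that $\theta_\tau>0$ whenever she has a positive probability of ever holding at least $B$ karma.

\medskip\noindent
\emph{Step 3: strictness.}
Suppose that $\pbar>0$. On each day with $k<B$, she pays nothing and gains at least one unit with probability $\min\{1,r[\tfree]\}>0$. Thus $\theta_\tau>0$ for every type, and $\cn_\tau\le(1-\theta_\tau)\,c^*<c^*$.

Suppose instead that $\pbar=0$, so that $B=1$. Any positive bid would be admitted and paid, so the population uses only zero bids, and every type has $\cn_\tau\ge\cfree$. Since $\kbar>0$, some type holds karma on day $0$ with positive probability, and so has $\theta_\tau>0$. For that type, \eqref{eq:key} forces $\cfree=0$. Then~\eqref{eq:key} gives $\cn_\tau\le0<c^*$ for all types.\hfill\qed

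\subsection{Proof of Proposition~\ref{prop:equity}}
\label{proof:equity}

All types face the same decision problem up to the factor $\lambda_\tau$. By Lemma~\ref{lem:deviation}, $J_\tau[\lambda_\tau u,k]=\lambda_\tau J[u,k]$, where $J$ is the optimal cost for the common VOT chain. This function is bounded and satisfies~\eqref{eq:bellman}. It is non-increasing in $k$, since a commuter can set one unit aside and act as if she did not own it. We claim that
\begin{equation}
\label{eq:marginal}
D:=\sup_{u,k}\bigl(J[u,k]-J[u,k+1]\bigr)\le u_{\max}\,\cfree .
\end{equation}

Since $\alpha>\beta$, the cost $\ell(t,w)$ increases with $w$. Together with $q[t]\le N$ and~\eqref{eq:cost}, this gives
\begin{equation}
\label{eq:slow}
\cfree\le c[t,0]\le\ell\bigl(t,q[t]/\sslow\bigr)\le C,\qquad c[t,b]\ge(1-\psi[t,b])\,\cfree .
\end{equation}
Fix $[u,k]$ and put $F[j]=\E\bigl[J[u^+,j+\xi]\bigm|u\bigr]$, which does not depend on the action because refunds are uniform. Then $0\le F[j]-F[j+1]\le D$. Let $[t,b]$ attain the minimum in~\eqref{eq:bellman} at $[u,k+1]$.

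If $b\le k$, using the same action at $[u,k]$ shows that $J[u,k]-J[u,k+1]\le\delta D$. If $b=k+1$, use $[\tfree,0]$ at $[u,k]$ and write $\psi=\psi[t,b]$. By~\eqref{eq:bellman} and~\eqref{eq:slow},
\begin{align*}
J[u,k]&\le u\,\cfree+\delta F[k],\\
J[u,k+1]&\ge(1-\psi)\,u\,\cfree+\delta\psi F[0]+\delta(1-\psi)F[k+1].
\end{align*}
As $F[0]\ge F[k]$, the difference is at most $\psi\,u\,\cfree+(1-\psi)\,\delta D$. The two cases give $D\le\max\{u_{\max}\cfree,\delta D\}$, which implies~\eqref{eq:marginal}.

It follows that $J[u,0]-Dk\le J[u,k]\le J[u,0]$. After rescaling, all types have the same VOT marginal $\Prob$, and $\E_\tau k_0\le\kbar/g_\tau$. By~\eqref{eq:average},
\[
A-\frac{(1-\delta)\,D\,\kbar}{\ubar\,g_\tau}\le\cn_\tau\le A,\qquad A=\frac{1-\delta}{\ubar}\sum_u\Prob[u]\,J[u,0].
\]
The number $A$ does not depend on $\tau$, so the bound follows from~\eqref{eq:marginal} and $\cfree\le C$. Under Assumptions~\ref{as:grid} and~\ref{as:eps}, Step~1 of Appendix~\ref{proof:pareto} gives $\cfree\le c^*$.\hfill\qed

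\end{document}
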